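# On the Complexity of Polyhedral Separability: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of Megiddo's three results on separating two finite point sets by hyperplanes. The problem is NP-complete for two hyperplanes when the dimension is part of the input, NP-complete in the plane when the number of lines is part of the input, and polynomial when both parameters are fixed. The main simplification is in the planar case, where we put all the points on the curve $y=x^3$ and divide them according to the sign of one polynomial.

## 1. Introduction

We consider two problems studied by Megiddo [8]. A hyperplane is written as $L=0$, where $L$ is a nonconstant affine function.

**Problem ($k$-Polyhedral Separability).** Given finite sets $P,Q\subset\mathbb Z^d$ and a positive integer $k$, decide whether there are hyperplanes $L_1=0,\dots,L_k=0$, avoiding $P\cup Q$, such that some boolean formula in the statements "$L_j(z)>0$" is true on $P$ and false on $Q$.

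Group the points that lie on none of the hyperplanes according to the signs of $L_1,\dots,L_k$. The groups are convex sets, called *cells*. Every boolean function has a formula, so separation means exactly that no cell meets both $P$ and $Q$.

**Problem (2-Linear Separability).** Given finite sets $P,Q\subset\mathbb Z^d$, decide whether there are hyperplanes $L_1=0$ and $L_2=0$ such that both functions are negative on $P$, and at least one is positive at each point of $Q$.

The results of [8], which we reprove in full, are these:

- (i) 2-linear separability is NP-complete when $d$ is part of the input.
- (ii) $k$-polyhedral separability is NP-complete when $d=2$ and $k$ is part of the input.
- (iii) $k$-polyhedral separability is solvable in polynomial time when $k$ and $d$ are fixed.

Most of [8] is devoted to (ii). That proof repeats the reduction of Megiddo and Tamir [9] from satisfiability to covering points by lines, and splits each point into a close pair, one point for $P$ and one for $Q$. Lines that cut all these pairs need not separate points of different pairs. Auxiliary points are therefore added to force a grid of further lines, and one must show that no line can serve both purposes. The later reduction of Bonnet, Giannopoulos, and Lampis [4], which gives W[1]-hardness, also forces auxiliary lines and is more elaborate.

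We keep the close pairs, but choose which point of each pair goes into $P$ by the sign of a polynomial. The lines that cut the pairs then do all the separating. There are no auxiliary points, no general-position requirements, and no determinant estimates. To our knowledge this reduction is new, although its other ingredients are known. Gajentaan and Overmars [5] used the curve $y=x^3$ to turn zero sums into collinearities. Misra, Mittal, and Sethia [10] counted alternations between $P$ and $Q$ along a circle, where the problem is polynomial. Bentert *et al.* [2] reduced a partition problem for distinct numbers to covering points by two hyperplanes.

The simplest proof of (i) that we know in the literature is the reduction from set splitting of Blum and Rivest [3]; see also [1]. We use their reduction with one small change, replacing incidence vectors by centroids. This removes their extra point at the origin. It also removes the three-dimensional gadget they add to exclude other ways of combining the two hyperplanes. For (iii) we retain the enumeration idea of [8], in a form that also gives membership in NP.

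Sections 2, 3, and 4 treat (i), (ii), and (iii), respectively. The only hardness results these proofs assume are the textbook ones for set splitting and three-dimensional matching.

## 2. Separability with a Pair of Hyperplanes

The following problem is NP-complete [6, problem SP4].

**Problem (Set Splitting).** Given a nonempty family $\mathcal F$ of subsets of $\{1,\dots,n\}$, each of size two or three, decide whether $\{1,\dots,n\}$ has a partition into sets $V_1,V_2$, neither of which contains a member of $\mathcal F$.

**Proposition 1.** *When the dimension is part of the input, both 2-linear separability and 2-polyhedral separability are NP-complete.*

*Proof.* Membership in NP is shown in Proposition 6. Given $\mathcal F$, let $q_i$ be six times the $i$th unit vector of $\mathbb R^n$, and let $Q=\{q_1,\dots,q_n\}$. Let $P$ consist of the centroids of the sets $\{q_i:i\in F\}$, for $F\in\mathcal F$. All coordinates are integers.

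If $V_1,V_2$ is a splitting, put $L_j(z)=\sum_{i\in V_j}z_i-5$. Both functions are at most $-1$ on $P$. At each $q_i$, one equals $1$ and the other $-1$. Thus $P$ and $Q$ are separated in both senses.

Conversely, separation in either sense gives two convex sets $C_1,C_2$ that miss $P$ and together cover $Q$. Indeed, if $P$ lies on one side of each hyperplane, take the two opposite open half-spaces. Otherwise $P$ meets at least two of the at most four cells, so $Q$ meets at most two, and we take those. Let $V_1=\{i:q_i\in C_1\}$ and let $V_2$ be its complement. If some $F\in\mathcal F$ were contained in $V_j$, its centroid would lie in $C_j\cap P$, which is empty. $\square$

## 3. Separability with Lines in the Plane

**Proposition 2.** *When $k$ is part of the input, $k$-polyhedral separability in the plane is NP-complete, even if all the points lie on the curve $y=x^3$.*

Membership in NP is again left to Proposition 6. We reduce from the following problem.

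**Problem (Zero-Sum Partition).** Given a set $A$ of $3k$ distinct integers, decide whether $A$ can be partitioned into $k$ triples, each with sum zero.

Given such a set $A$, put
$$f(t)=\prod_{a\in A}(t-3a).$$
Take the $6k$ points $(t,t^3)$ with $t=3a\pm1$, $a\in A$. Put such a point in $P$ if $f(t)>0$, and in $Q$ if $f(t)<0$. This takes polynomial time.

**Proposition 3.** *The sets $P$ and $Q$ can be separated by $k$ lines if and only if $A$ has a zero-sum partition.*

*Proof.* Suppose $A$ has a zero-sum partition. If $\{a,b,c\}$ is its $j$th triple, then
$$(t-3a)(t-3b)(t-3c)=t^3+\alpha_jt+\beta_j$$
for some $\alpha_j,\beta_j$. Put $L_j(x,y)=y+\alpha_jx+\beta_j$. Then
$$L_1(t,t^3)\cdots L_k(t,t^3)=f(t).$$
The product $L_1\cdots L_k$ is therefore positive on $P$ and negative on $Q$. Hence the $k$ lines avoid the points, and no cell meets both sets.

Conversely, suppose the lines $L_1=0,\dots,L_k=0$ separate $P$ from $Q$. Each $p_j(t)=L_j(t,t^3)$ is a nonzero polynomial of degree at most three with no quadratic term. For every $a\in A$, the polynomial $f$ has opposite signs at $3a-1$ and $3a+1$. Some line must separate the two corresponding points, so some $p_j$ has a root in the open interval $(3a-1,3a+1)$.

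These $3k$ intervals are disjoint, and each of the $k$ polynomials has at most three roots. So each $p_j$ has exactly three roots, and together they visit each interval exactly once. This partitions $A$ into $k$ triples. If $\{a,b,c\}$ is the triple of $p_j$, the roots of $p_j$ differ from $3a,3b,3c$ by less than $1$ each. They sum to zero, since $p_j$ has no quadratic term. Hence $|3a+3b+3c|<3$, and the integer $a+b+c$ is zero. $\square$

Hulett, Will, and Woeginger [7] proved that it is strongly NP-complete to decide whether $3k$ distinct positive integers can be partitioned into triples with a given sum $B$. The substitution $a\mapsto3a-B$ turns their problem into zero-sum partition, so Proposition 2 already follows. To keep the proof self-contained, we also give a direct argument for the part of their result that we need. Its two-state cycle is modeled on the truth-setting component in the textbook hardness proof for three-dimensional matching [6].

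**Proposition 4.** *Zero-sum partition is NP-hard.*

*Proof.* In three-dimensional matching we are given disjoint sets $W_0,W_1,W_2$ of *elements* and a set $E\subseteq W_0\times W_1\times W_2$ of *edges*. We ask whether some $M\subseteq E$ covers every element exactly once. This is NP-complete even if each element lies in at most three edges [6, problem SP1].

Put $\delta_0=\delta_1=1$ and $\delta_2=-2$, so that $i\mapsto i+\delta_i$ is the cyclic shift of $\{0,1,2\}$. Hand out the powers $10,10^2,10^3,\dots$ without repetition: one, $h_e$, to each edge $e$, and two, $u_w$ and $v_w$, to each element $w$. For $w\in W_i$, let
$$G_w=\{u_w,\ v_w,\ -u_w-v_w-\delta_i\}.$$
Let each edge containing $w$ pick a different member of $G_w$, and write $g_{e,i}$ for the number that $e$ picks at its element in $W_i$. The set $A$ consists of the members of all the sets $G_w$, together with the numbers
$$g_{e,i}+\delta_i,\qquad h_e+i,\qquad l_{e,i}=-h_e-g_{e,i}-i-\delta_i\qquad(e\in E,\ i=0,1,2).$$

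Each of these numbers is a combination of the powers with coefficients $0,\pm1$, plus a constant between $-2$ and $2$. The numbers are therefore distinct and of polynomial length, and three of them sum to zero only if every power cancels.

If a zero-sum triple involves $h_e$, it must consist of some $l_{e,i}$, some $h_e+j$, and one of $g_{e,i}$ and $g_{e,i}+\delta_i$. If it involves no $h_e$, its members must be $u_w$, $v_w$, and $-u_w-v_w$ for a single $w$, up to constants. Comparing constants, we find that the zero-sum triples are:

- (a) $\{l_{e,i},\ h_e+i,\ g_{e,i}+\delta_i\}$;
- (b) $\{l_{e,i},\ h_e+i+\delta_i,\ g_{e,i}\}$;
- (c) $G_w$, for $w\in W_i$, with $\delta_i$ added to exactly one picked member.

Fix an edge $e$. In a partition, using (b) for $i$ rules out (a) for $i+\delta_i$, since both contain $h_e+i+\delta_i$. So there are just two ways to cover the six numbers involving $h_e$: use (a) for all three indices, or use (b) for all three. The choices for different edges involve disjoint sets of numbers and can be made independently.

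Let $M$ be the set of edges that use (b). For each $w\in W_i$, three numbers remain, namely the members of $G_w$ with $\delta_i$ added to those picked by edges of $M$. They form a triple of type (c) exactly when $w$ lies in precisely one edge of $M$. Thus $A$ has a zero-sum partition if and only if the required matching exists. $\square$

Propositions 3 and 4 give the hardness asserted in Proposition 2.

The separating formula in Proposition 3 is always "an even number of the $L_j$ are negative," so the problem remains hard if this formula is prescribed. Also, starting from the result of [7] in place of Proposition 4 gives coordinates bounded by a polynomial in $k$, and hence strong NP-completeness. The coordinates constructed in [8] grow exponentially.

## 4. Separability When the Dimension and the Number of Hyperplanes Are Fixed

We use a case of the standard description of the minimal faces of a polyhedron [11, Chapter 8], and include its proof.

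**Proposition 5.** *Let $S\subset\mathbb R^d$ be finite, let $L$ be an affine function with no zero in $S$, and let $\sigma(z)=\pm1$ be the sign of $L(z)$. There is a set $B\subseteq S$ of at most $d+1$ points such that some affine function equals $\sigma$ on $B$, and every such function has the signs $\sigma$ on all of $S$.*

*Proof.* Call an affine function $K$ *feasible* if $\sigma(z)K(z)\ge1$ for all $z\in S$. A large multiple of $L$ is feasible. Choose a feasible $K$ for which the set $T$ of points where equality holds is largest, and let $B\subseteq T$ be an affine basis of $T$.

Any affine $K'$ that equals $\sigma$ on $B$ agrees with $K$ on $T$. If $K'$ were not feasible, the last feasible function on the segment from $K$ to $K'$ would give equality on $T$ and at a further point. This contradicts the choice of $K$. $\square$

**Proposition 6.** *Both separability problems are in NP. For fixed $k$ and $d$, $k$-polyhedral separability is solvable in polynomial time.*

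*Proof.* Let $S=P\cup Q$ and $N=|S|$. For each set of at most $d+1$ points of $S$ and each assignment of values $\pm1$ to them, use Gaussian elimination to find an affine function with these values, if there is one. Call it a *candidate* if it has no zero in $S$. Candidates have coefficients of polynomial length. By Proposition 5, every hyperplane avoiding $S$ has the same signs on $S$ as some candidate. A constant candidate does no harm, since it acts on $S$ like a distant hyperplane.

A separating family needs at most $|P||Q|$ hyperplanes, one for each pair in $P\times Q$. The corresponding candidates form a certificate, which is checked by comparing signs. The same works for 2-linear separability, because its strict inequalities allow us first to shift the two hyperplanes off $S$.

For fixed $k$ and $d$ there are $O(N^{d+1})$ candidates, and we test all $O(N^{k(d+1)})$ choices of $k$ of them. $\square$

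The number of arithmetic operations in this algorithm is bounded by a polynomial in $N$ alone. As in [8], the result therefore holds in the real-number model too.

## References

1. M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi, The complexity of properly learning simple concept classes, *Journal of Computer and System Sciences* **74** (2008), 16–34.
2. M. Bentert, F. V. Fomin, P. A. Golovach, S. Saha, S. Seetharaman, K. Simonov, and A. Upasana, Line cover and related problems, *STACS 2026*; arXiv:2512.17268.
3. A. L. Blum and R. L. Rivest, Training a 3-node neural network is NP-complete, *Neural Networks* **5** (1992), 117–127.
4. É. Bonnet, P. Giannopoulos, and M. Lampis, On the parameterized complexity of red-blue points separation, *Journal of Computational Geometry* **10** (2019), 181–206.
5. A. Gajentaan and M. H. Overmars, On a class of $O(n^2)$ problems in computational geometry, *Computational Geometry* **5** (1995), 165–185.
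6. M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco, 1979.
7. H. Hulett, T. G. Will, and G. J. Woeginger, Multigraph realizations of degree sequences: Maximization is easy, minimization is hard, *Operations Research Letters* **36** (2008), 594–596.
8. N. Megiddo, On the complexity of polyhedral separability, *Discrete and Computational Geometry* **3** (1988), 325–337.
9. N. Megiddo and A. Tamir, On the complexity of locating linear facilities in the plane, *Operations Research Letters* **1** (1982), 194–197.
10. N. Misra, H. Mittal, and A. Sethia, Red-blue point separation for points on a circle, arXiv:2005.06046, 2020.
11. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
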